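# Reference Priors for Gaussian Random Fields on Arbitrary Designs: A Closed Form and Finite-Sample Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference priors for geostatistical models are recommended largely because their credible intervals have covered well in simulations. Large-sample theory cannot explain this, since the Matérn range is not consistently estimable in a bounded region of dimension at most three. This work gives a finite-sample theory for arbitrary sampling designs and a constant mean.

First, the exact reference prior equals, up to constant factors, a matrix-free expression in the farthest-point and nearest-neighbour distances of the design. Second, a reference credible bound with nominal error $\alpha$ misses the true range with probability at most $C\alpha\log^{5/2}(e/\alpha)$. This holds for all ranges between the median nearest-neighbour distance and the diameter, and beyond the diameter when the smoothness is at least one. In both results the constants depend only on the dimension and the smoothness. Third, for differentiable fields the bounds become exact as the range grows.

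The lattice-based approximate reference prior lacks this last property. In a standard planar model, its 95% equal-tailed intervals have limiting coverage of at most about 54%. We construct a proper, matrix-free prior with no tuning constants that keeps both coverage guarantees, at the cost of a higher power of the logarithm.

**Running headline:** Reference Priors on Arbitrary Designs

## 1 Introduction

Berger, De Oliveira and Sansó (2001) introduced reference priors to spatial statistics, and gave two reasons to use them: the posterior is proper, and credible intervals have good frequentist coverage. The first is a theorem for the usual isotropic families, completed by Muré (2021). The second has rested on simulations for particular designs (Berger et al., 2001; Paulo, 2005; De Oliveira and Han, 2023).

The prior is also costly to evaluate, and its formula does not show how it depends on the design. De Oliveira and Han (2023) replaced the design by an auxiliary lattice, and obtained a matrix-free approximation from the Fourier frequencies of that lattice. Their prior is always proper, so it can be used in Bayes factors. The lattice has to be tuned by the user, and they observed that the approximation worsens as the design becomes less regular.

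Their work raises two questions. Does an irregular design have frequencies of its own, from which its reference prior can be read off? And what frequentist property does the exact prior have that an approximation should preserve?

We answer both for the Matérn family. Theorem 1 determines the reference prior up to constant factors, for all designs and all ranges at once. The frequencies are the reciprocals of the farthest-point distances. Theorem 2 shows that reference posterior tail areas are $p$-values, up to a constant and a logarithmic factor, uniformly over designs. It needs no asymptotic regime, and holds when the information about the range stays bounded. Theorem 3 shows that, for differentiable fields, the improper tail of the exact prior yields exact limiting coverage, and that every integrable power tail loses it. The approximate reference prior has such a tail, however its lattice is tuned.

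### 1.1 The Data and Random Field Model

The data $\boldsymbol z$ are the values of a Gaussian random field at distinct sites $\mathcal S_n=\{s_1,\ldots,s_n\}\subset\mathbb R^d$, $d\ge1$. The mean is an unknown constant $\beta$, except in Theorem 1(b). The covariance at distance $r$ is $\sigma^2K(r/\vartheta)$, where
$$K(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}x^\nu\mathcal K_\nu(x).$$
The smoothness $\nu>0$ is known and there is no nugget. The range used by De Oliveira and Han (2023) is $2\sqrt\nu\,\vartheta$. We write $\Sigma_\vartheta$ for the correlation matrix, $m=n-1$ and $a=\nu+d/2$.

Unless stated otherwise, the constants $c,C>0$ and those implied by $\lesssim$ and $\asymp$ depend only on $d$ and $\nu$. We assume $n\ge n_0(d,\nu)$, and nothing else about the design. A set is *$\rho$-separated* if its points are at mutual distances at least $\rho$.

## 2 Reference Priors

### 2.1 Derivation

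Let $V=\{v\in\mathbb R^n:\sum v_i=0\}$ be the space of contrasts, with inner product $v^\top\Sigma_\vartheta v'$. Let $M_\vartheta$ be the self-adjoint operator on $V$ that represents the form $\vartheta\,\partial\Sigma_\vartheta/\partial\vartheta$. The reference prior is $\pi^{\rm R}(\vartheta)/\sigma^2$, where (Berger et al., 2001; Muré, 2021)
$$\pi^{\rm R}(\vartheta)=\frac{J(\vartheta)^{1/2}}{\vartheta},\qquad J(\vartheta)=\operatorname{tr}M_\vartheta^2-\frac{(\operatorname{tr}M_\vartheta)^2}{m}=\min_\mu\|M_\vartheta-\mu I\|_F^2. \tag{2.1}$$

All priors below have the form $\pi(\vartheta)/\sigma^2$. Fix a basis of $V$, let $\sigma^2\Omega_\vartheta$ be the covariance matrix of the resulting $m$ contrasts of $\boldsymbol z$, and let $\xi$ be the vector of these contrasts scaled to unit length. The integrated likelihood of $\vartheta$ is proportional to
$$L^{\rm I}(\vartheta)=|\Omega_\vartheta|^{-1/2}(\xi^\top\Omega_\vartheta^{-1}\xi)^{-m/2}. \tag{2.2}$$
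This is the density of $\xi$ relative to the uniform law on the sphere. The law $P_\vartheta$ of $\xi$ does not involve $\beta$ or $\sigma^2$.

The approximate reference prior $\pi^{\rm AR}(\vartheta)$ is proportional to the sample standard deviation of the numbers $\partial_\vartheta\log\tilde f_\vartheta(\omega_j)$. Here $\tilde f_\vartheta$ is the aliased spectral density, truncated to finitely many terms, and the $\omega_j$ are the non-zero Fourier frequencies of the auxiliary lattice.

### 2.2 Bayesian and Frequentist Properties

The classical link between Jeffreys priors and coverage (Welch and Peers, 1963) is an expansion that needs growing information. It is unavailable on a bounded region with $d\le3$, where the range cannot be estimated consistently (Zhang, 2004).

Li (2022) found the limiting posterior in that setting. His prior for the range must be proper and free of $n$, which excludes reference priors, and his limit theorem does not address coverage. Recent work identifies the parameters with infinite information under continuous observation (Castruccio, 2026), and evaluates growing information for designs without large gaps (arXiv:2612.19977). Berger et al. (2001) and Muré (2021) gave tail rates of $\pi^{\rm R}$ for a fixed design. None of these results is uniform over designs and ranges.

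## 3 Spectral Approximation on Arbitrary Designs

### 3.1 Spectral Form of the Reference Prior

For $v\in\mathbb R^n$ put $\hat v(\omega)=\sum_jv_je^{{\rm i}\omega^\top s_j}$. The spectral representation (Stein, 1999) gives
$$Q_\vartheta(v):=\vartheta^{2\nu}v^\top\Sigma_\vartheta v=C_0\int|\hat v(\omega)|^2(\vartheta^{-2}+|\omega|^2)^{-a}d\omega. \tag{3.1}$$
This increases with $\vartheta$, a fact also used by Kaufman and Shaby (2013).

Let $g_\vartheta(\omega)=(1+\vartheta^2|\omega|^2)^{-1}$, and let $\bar g_\vartheta(v)$ be its average, weighted by the integrand in (3.1). Then
$$\frac{\partial\log Q_\vartheta(v)}{\partial\log\vartheta}=2a\,\bar g_\vartheta(v). \tag{3.2}$$
The function $\bar g_\vartheta$ is a Rayleigh quotient on $V$, with eigenvalues $1\ge\lambda_1\ge\cdots\ge\lambda_m\ge0$. The eigenvalues of $M_\vartheta$ are $2a\lambda_j-2\nu\in[-2\nu,d]$, so
$$J(\vartheta)=4a^2\sum_j(\lambda_j-\bar\lambda)^2. \tag{3.3}$$

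### 3.2 The Spectral Points of a Design

Order the sites so that $s_1$ is arbitrary and $s_{j+1}$ is farthest from $\{s_1,\ldots,s_j\}$. Call that distance $\ell_j$. This ordering goes back to Gonzalez (1985), and Schäfer, Sullivan and Owhadi (2021) used it as a multiscale decomposition of kernel matrices.

The $\ell_j$ are non-increasing, and the diameter of the design lies between $\ell_1$ and $2\ell_1$. The first $j+1$ sites are $\ell_j$-separated, while the balls of radius $\ell_j$ about the first $j$ sites cover the design. Comparing volumes gives
$$\ell_j\le3(i/j)^{1/d}\ell_i,\qquad i\le j. \tag{3.4}$$

The next two lemmas exploit the separation and the covering. The first is an inequality of Ingham (1936) type. The second applies the argument of Strang and Fix (1973) on an auxiliary lattice. Counting eigenvalues by local approximation follows Birman and Solomjak (1967).

**Lemma 1 (Separated Sites).** *Let $v\ne0$ be supported on a $\rho$-separated set, and put $\rho'=\min(\rho,\vartheta)$. Then $Q_\vartheta(v)\gtrsim\rho'^{\,2\nu}|v|^2$ and $\bar g_\vartheta(v)\gtrsim(\rho'/\vartheta)^2$. If $\rho\ge\vartheta$, then $v^\top\Sigma_\vartheta v\asymp|v|^2$.*

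**Lemma 2 (Aliasing).** *There is an integer $k_0=k_0(d,\nu)$ with the following property. If $k$ sites are covered by $j$ balls of radius $\rho$, they support a subspace $F\subset V$ of dimension at least $k-k_0j$ on which, for all $\vartheta<\vartheta'$,*
$$\bar g_\vartheta(v)\lesssim(\rho/\vartheta)^2,\qquad Q_{\vartheta'}(v)\le e^{C(\rho/\vartheta)^2}Q_\vartheta(v).$$

Put $x_j(\vartheta)=\min(1,\ell_j/\vartheta)^2$, which is comparable to $g_\vartheta$ at frequency $1/\ell_j$. Put $b(\vartheta)=1$ for $\vartheta\le\ell_1$, and for $\vartheta>\ell_1$ put
$$b(\vartheta)=\begin{cases}(\ell_1/\vartheta)^{2-2\nu},&\nu<1,\\ 1/\log(e\vartheta/\ell_1),&\nu=1,\\ 1,&\nu>1.\end{cases}$$

**Proposition 1 (Spectral Approximation).** *Whenever the indices are at most $m$, we have $\lambda_j\gtrsim x_j$ and $\lambda_{k_0j+1}\lesssim x_j$. Also $\lambda_1\asymp b(\vartheta)$. Consequently*
$$\sum_j\lambda_j^2\asymp T(\vartheta):=b(\vartheta)^2+\sum_{j=1}^m\min(1,\ell_j/\vartheta)^4. \tag{3.5}$$

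*Proofs.* See the Appendix.

## 4 Geometric Reference Priors

When the sites are far apart relative to $\vartheta$, the $\lambda_j$ are nearly equal, and the centring in (3.3) cancels almost all of (3.5). A second quantity describes this case. Let $r_i$ be the distance from $s_i$ to its nearest neighbour, and put
$$E(\vartheta)=\sum_{i=1}^n\psi(r_i/\vartheta)^2,\qquad\psi(x)=(1+x)^{\nu+1/2}e^{-x}.$$
Define the *geometric reference prior* by
$$\pi^{\rm G}(\vartheta)=\vartheta^{-1}\min\{T(\vartheta),E(\vartheta)\}^{1/2}. \tag{4.1}$$

**Theorem 1 (Reference Prior on an Arbitrary Design).**

*(a) For every design and every $\vartheta>0$,*
$$c\,\pi^{\rm G}(\vartheta)\le\pi^{\rm R}(\vartheta)\le C\,\pi^{\rm G}(\vartheta).$$

*(b) Suppose the mean has $p<n$ linearly independent covariates, including an intercept. If $J_X$ is the corresponding version of (2.1), then $J-8a^2(p-1)\le J_X\le J$.*

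*Proof.* See the Appendix.

The distances $\ell_j$ and $r_i$ are computed once, after which each evaluation of (4.1) takes $O(n)$ operations. By (b), the same formula applies to any mean function with an intercept wherever $\min(T,E)\ge Cp$.

Let $r_{\rm med}$ be the smallest $r$ such that $r_i\le r$ for at least half of the sites. For $\vartheta\ge r_{\rm med}$ we have $E\gtrsim n\ge T$, so
$$J(\vartheta)\asymp T(\vartheta),\qquad\vartheta\ge r_{\rm med}. \tag{4.2}$$

Both $\pi^{\rm R}$ and $\pi^{\rm G}$ are proper exactly when $\nu<1$. A version that is proper for every $\nu$ is
$$\pi^{\rm P}(\vartheta)=\pi^{\rm G}(\vartheta)\Big(1+\int_{\ell_1}^{\max(\vartheta,\ell_1)}b(u)\frac{du}u\Big)^{-2}. \tag{4.3}$$
Its propriety follows from the exponential decay of $E$ at zero and the bound $T^{1/2}\le b+\sqrt n\,(\ell_1/\vartheta)^2$.

**Discussion.** For $d\le3$, (3.4) gives $T(\vartheta)\asymp b(\vartheta)^2+\#\{j:\ell_j>\vartheta\}$. Below the diameter, $T$ therefore counts the balls of radius $\vartheta$ needed to cover the design. The quantity $E$ is a smoothed count of the sites with a neighbour within about $\vartheta$. The information about $\log\vartheta$ has the order of the smaller count.

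This supports the practice of adding close pairs to a space-filling design (Diggle and Lophaven, 2006). One such design is optimal, up to a constant, for all ranges above the distance within its pairs.

**Corollary 1 (Close Pairs).** *Let $\mathcal D$ be an infinite compact set and let $n$ be even. Form $\mathcal S^*$ from the first $n/2$ points of a farthest-point sequence of $\mathcal D$, adding one new site within distance $\varepsilon$ of each. Then $J_{\mathcal S}(\vartheta)\lesssim J_{\mathcal S^*}(\vartheta)$ for every $n$-point design $\mathcal S\subset\mathcal D$ and every $\vartheta\ge\varepsilon$.*

*Proof.* If $j+1$ points lie in $j$ balls, two of them share a ball. Hence $\ell_j(\mathcal S)\le2\ell_j(\mathcal D)\le4\ell_j(\mathcal S^*)$ for $j<n/2$. Since the $\ell_j$ are monotone, $J_{\mathcal S}\lesssim T_{\mathcal S}\lesssim T_{\mathcal S^*}$. Now apply (4.2) to $\mathcal S^*$. ∎

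## 5 Frequentist Coverage

Let $\vartheta_0$ be the true range, and put
$$U^+=\Pi(\vartheta>\vartheta_0\mid\boldsymbol z),\qquad U^-=\Pi(\vartheta<\vartheta_0\mid\boldsymbol z).$$
The upper credible bound of level $1-\alpha$ fails when $U^+\le\alpha$, and the lower bound fails when $U^-\le\alpha$.

Let $\tau$ be an antiderivative of $\pi^{\rm R}$. Say that a prior $\pi=w\,\pi^{\rm R}$, with $w>0$, has *order $k\ge0$ with constant $W$* if
$$w(\vartheta')\le W\big(1+|\tau(\vartheta')-\tau(\vartheta)|\big)^kw(\vartheta)\quad\text{for all }\vartheta,\vartheta'.$$
By Theorem 1, $\pi^{\rm R}$ and $\pi^{\rm G}$ have order 0. By (4.2), $b(\vartheta)/\vartheta\lesssim\pi^{\rm R}(\vartheta)$ for $\vartheta\ge\ell_1$, so $\pi^{\rm P}$ has order 2. In all three cases $W$ depends only on $d$ and $\nu$.

**Theorem 2 (Finite-Sample Coverage).** *Let $\pi$ have order $k$ with constant $W$. For every design and every $\vartheta_0\ge r_{\rm med}$, the posterior is almost surely proper. The following hold with constants depending only on $d,\nu,k$ and $W$.*

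*(a) For all $\alpha\in(0,1)$,*
$$P_{\vartheta_0}(U^-\le\alpha)\le C\alpha\,\{\log(e/\alpha)\}^{(5+3k)/2}.$$
*The same bound holds for $U^+$ if $\nu\ge1$ or $\vartheta_0\le\operatorname{diam}\mathcal S_n$.*

*(b) For all $R\ge1$,*
$$\mathbb E_{\vartheta_0}\Pi\big(|\tau(\vartheta)-\tau(\vartheta_0)|>R\mid\boldsymbol z\big)\le Ce^{-cR^{2/3}}.$$

*Proof.* See the Appendix.

**Discussion.** By (b), the coverage does not come from long intervals: the posterior concentrates within $O(1)$ of the truth on the $\tau$ scale. No procedure based on contrasts has a finer order of resolution. Indeed, (A.6) shows that ranges at $\tau$-distance $\epsilon\le1$ give laws at Kullback–Leibler divergence $O(\epsilon^2)$, once the variances are suitably matched.

The exception for $\nu<1$ applies to every prior. In that case $Q_\vartheta$ has a finite positive definite limit on $V$ as $\vartheta\to\infty$, so $P_\vartheta$ converges in total variation. Every finite upper bound computed from $\xi$ then has coverage tending to zero. Since $\Sigma_\vartheta\to I$ as $\vartheta\to0$, the same argument shows that some lower restriction on $\vartheta_0$ is needed.

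For differentiable fields the limit $\vartheta_0\to\infty$ can be evaluated exactly, and it distinguishes between the priors.

**Theorem 3 (Calibration and Propriety).** *Fix a design and $\nu>1$.*

*(a) Under $\pi^{\rm R}$, $\pi^{\rm G}$ and $\pi^{\rm P}$, the variable $U^+$ converges in law to the uniform distribution as $\vartheta_0\to\infty$.*

*(b) Suppose $\pi$ is proper and asymptotic at infinity to a positive multiple of $\vartheta^{-1-\kappa}$, with $\kappa>0$. Then for every $\alpha\in(0,1)$,*
$$\limsup_{\vartheta_0\to\infty}P_{\vartheta_0}(U^+>\alpha)\le H_\kappa(\alpha)<1-\alpha,$$
*where $H_\kappa$ is non-increasing in $\kappa$. Suppose also that $\nu<2$, that the design is not contained in a hyperplane, and that $\kappa'=\kappa/(2\nu-2)<(m-d)/2$. Then $H_\kappa(\alpha)$ is the probability that a ${\rm Beta}(\frac d2,\frac{m-d}2)$ variable exceeds the $\alpha$-quantile of ${\rm Beta}(\frac d2+\kappa',\frac{m-d}2-\kappa')$.*

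*(c) If $\nu$ is not an integer, then*
$$\sup_{\vartheta_0>0,\ 0<\alpha<1}\alpha^{-1}P_{\vartheta_0}(U^+\le\alpha)$$
*is finite under $\pi^{\rm R}$ and $\pi^{\rm G}$, and infinite under every proper prior for $\vartheta$.*

*Proof.* See the Appendix.

By (c), for these values of $\nu$ no proper prior satisfies Theorem 2(a) with the logarithmic factor removed.

## 6 Example

Take $d=2$, $\nu=3/2$ and any design that is not collinear. The truncated density $\tilde f_\vartheta(\omega_j)$ is a finite sum of Matérn spectral densities at non-zero frequencies. Hence
$$\partial_\vartheta\log\tilde f_\vartheta(\omega_j)=-2\nu/\vartheta+\vartheta^{-3}\phi_j(\vartheta^{-2}),$$
with $\phi_j$ analytic at zero. It follows that $\vartheta^6\pi^{\rm AR}(\vartheta)^2$ is analytic in $\vartheta^{-2}$ near zero. For every lattice that gives a non-zero prior, Theorem 3(b) therefore applies with some $\kappa\ge2$.

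The limiting coverage of the equal-tailed 95% interval under $\pi^{\rm AR}$ is thus at most $H_2(0.025)$. As $n$ grows, this bound tends to
$$P\big(\chi^2_2>\chi^2_{6;\,0.025}\big)\approx e^{-1.237/2}\approx0.54.$$
Under $\pi^{\rm R}$, $\pi^{\rm G}$ and $\pi^{\rm P}$ the limiting coverage is exactly $0.95$, for every $n\ge n_0$.

The reason is that, at large ranges, the information about $\vartheta$ comes from the size of the field's random linear drift. This is a scale problem with two degrees of freedom, and it produces the term $b(\vartheta)$. A periodic approximation has no linear drift, and the resulting prior makes the posterior behave as if there were six degrees of freedom. The simulations of De Oliveira and Han (2023) used ranges smaller than the region, so they do not reach this regime.

## 7 Conclusions

Two lists of distances determine the Matérn reference prior on any design, up to constant factors. This description leads to a finite-sample coverage guarantee that applies to infill, increasing-domain and clustered sampling alike. The prior (4.3) is cheap to evaluate and proper, needs no tuning, and has a guarantee of the same kind.

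The results have limits. The constants have not been made numerical, so Theorem 2 does not say that the coverage of a 95% interval is close to 95% at intermediate ranges. We do not know whether its logarithmic factor can be removed for $\pi^{\rm R}$ uniformly over designs. The coverage theorems assume a constant mean, and all results assume known smoothness and no nugget.

## Appendix: Proofs of the Main Results

We use the following elementary facts.

**(F1)** Let $\gamma=1-K$ and $q(x)=x\gamma'(x)/\gamma(x)$. The identity $(x^\nu\mathcal K_\nu)'=-x^\nu\mathcal K_{\nu-1}$ and the Bessel asymptotics (Abramowitz and Stegun, 1964, §§9.6–9.7) give $q\asymp\psi$ and $\gamma\asymp\gamma_0$. Here $\gamma_0=1$ on $[1,\infty)$. On $(0,1]$ it equals $x^{2\nu}$, $x^2\log(e/x)$ or $x^2$, according as $\nu<1$, $\nu=1$ or $\nu>1$. Also, $K(|x|)$ and its derivatives of order at most two are $O(e^{-|x|/2})$ for $|x|\ge1/2$.

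**(F2)** We have $\psi(y)\lesssim\psi(x)$ for $y\ge x$, and $\psi(Rx)\le R^{\nu+1/2}e^{1-R}\psi(x)$ for $R,x\ge1$.

**(F3)** For $R\ge1$, a finite $\rho$-separated set has an $R\rho$-separated subset containing at least a fraction $(3R)^{-d}$ of its points.

**(F4)** By Cauchy–Schwarz in the frequency domain, $|\sum v_ju(s_j)|^2\lesssim Q_1(v)\|u\|^2_{H^a}$, where $H^a$ is the Sobolev space.

**(F5)** If $y_1\ge\cdots\ge y_m$, and $h\ge0$ is even and increasing on $[0,\infty)$, then
$$\min_\mu\sum_jh(y_j-\mu)\ge\sum_{j\le m/2}h\big((y_j-y_{m+1-j})/2\big).$$

**(F6)** Compressing a self-adjoint operator of norm at most $2a$ to a subspace of codimension $k$ lowers its squared Frobenius norm by an amount between $0$ and $8a^2k$.

**(F7)** Put $j_1=\lfloor m/(4k_0)\rfloor$. For fixed $R\ge1$ and $n$ large, $j_0=\lfloor(3R)^{-d}j_1\rfloor$ satisfies $j_0\ge c_Rn$. By (3.4), $\ell_{j_0}\ge R\ell_{j_1}$. Every site after the first $j_0$ has $r_i\le\ell_{j_0}$, so $\ell_{j_0}\ge r_{\rm med}$.

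Whenever (F3) or (F7) is used, $R$ is eventually fixed in terms of $d$ and $\nu$, and $n_0$ is enlarged accordingly.

**Proof of Lemma 1.** Rescale so that $\rho'=1\le\vartheta$. Take a smooth, even, non-zero $\varphi\ge0$ supported in the open ball of radius $1/2$. Its translates to the support of $v$ are disjoint, so
$$\int|\hat v|^2|\hat\varphi|^2=C_1|v|^2,\qquad\int|\omega|^2|\hat v|^2|\hat\varphi|^2=C_2|v|^2.$$
The first identity also holds for complex $v$, and $\hat\varphi\ge c$ on the unit ball. By modulation, the integral of $|\hat v|^2$ over any unit ball is $\lesssim|v|^2$. The two identities and Markov's inequality give $\int_{|\omega|\le R}|\hat v|^2\gtrsim|v|^2$ for some $R=R(d)\ge1$.

Thus the region $|\omega|\le R$ contributes $\gtrsim|v|^2$ to (3.1), and its complement contributes $\lesssim|v|^2$. On the former, $g_\vartheta\gtrsim\vartheta^{-2}$. This proves the two lower bounds. If $\rho\ge\vartheta$, then $\vartheta=1$ and the whole integral is $\lesssim|v|^2$. ∎

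**Proof of Lemma 2.** Rescale so that $\rho=1$. Fix an integer $N\ge a+1$, and let $\varphi$ be the tensor B-spline with $\hat\varphi(\omega)=\prod_i\{2\sin(\omega_i/2)/\omega_i\}^N$. Let $F$ consist of the vectors supported on the given sites for which $\sum_iv_i\varphi(l-s_i)=0$ for all $l\in\mathbb Z^d$.

Since $\varphi$ has compact support, at most $k_0j$ of these conditions are non-trivial. Since its integer translates sum to one, $F\subset V$. Poisson summation gives
$$\sum_{l\in\mathbb Z^d}\hat v(\omega+2\pi l)\hat\varphi(\omega+2\pi l)=0,\qquad v\in F.$$
For $|\omega|\le1$ we have $\hat\varphi(\omega)\ge c$, and $|\hat\varphi(\omega+2\pi l)|\lesssim|\omega|^N\prod_i(1+|l_i|)^{-N}$ when $l\ne0$. Because $2N-2a>1$, Cauchy–Schwarz yields
$$|\hat v(\omega)|^2\lesssim|\omega|^{2N}\sum_{l\ne0}|\hat v(\omega+2\pi l)|^2(1+|l|)^{-2a}.$$
Hence $\int_{|\omega|\le1}|\hat v|^2|\omega|^{-2a-2}\lesssim Q_1(v)$, and $Q_1\le Q_\vartheta$ for $\vartheta\ge1$. On $|\omega|>1$ we have $g_\vartheta\le\vartheta^{-2}$. So $\bar g_\vartheta(v)\lesssim\vartheta^{-2}$ for $\vartheta\ge1$, and this is trivial for $\vartheta<1$. Integrating (3.2) gives the second assertion. ∎

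**Proof of Proposition 1.** The contrasts supported on the first $j+1$ sites form a space of dimension $j$. Lemma 1 and the min–max principle give $\lambda_j\gtrsim x_j$. Lemma 2 with $\rho=\ell_j$ gives $\lambda_{k_0j+1}\lesssim x_j$.

It remains to estimate $\lambda_1$ for $\vartheta>\ell_1$. Take $\ell_1=1$ and $s_1=0$. For $v=e_1-e_2$ we have $Q_\vartheta(v)=2\vartheta^{2\nu}\gamma(1/\vartheta)$. The region $|\omega|\le1/\vartheta$, where $g_\vartheta\ge1/2$, contributes $\gtrsim\vartheta^{2\nu-2}$ to this. Thus $\lambda_1\gtrsim\vartheta^{-2}/\gamma(1/\vartheta)\asymp b(\vartheta)$, which settles the case $\nu>1$.

Let $\nu\le1$, and take $v\in V$ with $Q_\vartheta(v)=1$, so that $Q_1(v)\le1$. Apply (F4) to a fixed cutoff times the $\omega$-derivatives of $e^{{\rm i}\omega^\top x}$. This bounds the derivatives of $\hat v$ of order at most two on the unit ball. There, $\hat v(\omega)={\rm i}\eta^\top\omega+O(|\omega|^2)$ with $|\eta|\lesssim1$. Therefore
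$$\bar g_\vartheta(v)=C_0\vartheta^{-2}\int|\hat v|^2(\vartheta^{-2}+|\omega|^2)^{-a-1}\lesssim|\eta|^2\vartheta^{2\nu-2}+\vartheta^{-2}\log(e\vartheta).$$
This is $\lesssim b(\vartheta)$ if $\nu<1$. If $\nu=1$, the same expansion gives
$$|\eta|^2\log(e\vartheta)\lesssim\int_{|\omega|\le1}|\eta^\top\omega|^2(\vartheta^{-2}+|\omega|^2)^{-a}\lesssim1,$$
and again $\bar g_\vartheta(v)\lesssim b(\vartheta)$. ∎

**Lemma 3 (Distant Pairs).** *Consider sets of one or two sites, at mutual distances at least $R\vartheta$, where $R\ge1$. To each set attach $e_i$ or $e_i-e_j$, scaled to unit norm under $\Sigma_\vartheta$. The Gram matrix of these vectors is within $Ce^{-R/4}$ of the identity in operator norm.*

*Proof.* Take $\vartheta=1$. For a pair of length below $1/4$, the normalized difference of a function is bounded by a constant times its largest gradient on the segment, because $\gamma(x)\gtrsim x^2$ on $(0,1]$. For all other sets the normalizing factor is bounded.

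By (F1), each off-diagonal entry is therefore $\lesssim\sum e^{-|x-y|/2}$, summed over the sites $x$ and $y$ of the two sets. Each unit ball contains $O(1)$ of the sites involved. So the off-diagonal absolute row sums are $\lesssim e^{-R/4}$. ∎

**Lemma 4 (Close Sites).** *Let $k=\#\{i:r_i\le\vartheta\}$, $\epsilon\in(0,1)$ and $R\ge1$. At least one of the following holds.*

*(i) On a subspace of $V$ of dimension at least $k/2$, $\bar g_{\vartheta'}\lesssim(\epsilon\vartheta/\vartheta')^2$ for all $\vartheta'$.*

*(ii) There are at least $c_{\epsilon,R}\,k$ pairs of sites, each of length at most $\vartheta$, at mutual distances at least $R\vartheta$.*

*Proof.* Let $j$ be the size of a maximal $\epsilon\vartheta$-separated subset of the $k$ sites. If $k_0j\le k/2$, Lemma 2 gives (i). Otherwise use (F3) to extract an $(R+2)\vartheta$-separated subset, and pair each of its sites with its nearest neighbour. ∎

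**Proof of Theorem 1.** For (b), the contrasts of the larger mean model have codimension $p-1$ in $V$. Apply (F6) to $M_\vartheta-\mu I$ with $\mu\in[-2\nu,d]$, an interval that contains both minimizers in (2.1).

For (a), Proposition 1 gives $\lambda_j\lesssim x_{j_1}$ for $j>m/2$. Fix $R$ in (F7) so large that, for such $j$, $\lambda_{j_0}\ge2\lambda_j$ whenever $\vartheta\ge\vartheta_*:=\ell_{j_0}$. For these $\vartheta$, (F5) gives
$$J\gtrsim\sum_{j\le j_0}\lambda_j^2\gtrsim\sum_j\lambda_j^2.$$
Hence $J\asymp T$, while $E\gtrsim n\ge T$. This proves (a) for $\vartheta\ge\vartheta_*$.

Now let $\vartheta<\vartheta_*$. Then $T\ge j_0\gtrsim n\gtrsim E$, so we must show that $J\asymp E$. Put $\mathcal I=\{i:r_i>\vartheta\}$ and $k=n-|\mathcal I|$, so that
$$E\asymp k+\sum_{i\in\mathcal I}\psi(r_i/\vartheta)^2.$$

*Step 1: $J\lesssim E$.* Define $M_\vartheta$ in the same way on all of $\mathbb R^n$, which can only increase its Frobenius norm. Then compress it to the vectors supported on $\mathcal I$. There $\Sigma_\vartheta\asymp I$ by Lemma 1, and $\partial_\vartheta\Sigma_\vartheta$ has zero diagonal. By (F6) and (F1),
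$$J\lesssim k+\sum_{i\ne j\in\mathcal I}\psi(|s_i-s_j|/\vartheta)^2.$$
Fix $i\in\mathcal I$. The sites with $r_j\ge r_i$ are $r_i$-separated, so by (F2) their terms sum to
$$\lesssim\sum_{l\ge1}l^d\psi(lr_i/\vartheta)^2\lesssim\psi(r_i/\vartheta)^2.$$
Summing over $i$ proves the claim.

*Step 2: $E\lesssim J+n\mu^2$, where $\mu=\operatorname{tr}M_\vartheta/m$.* The Rayleigh quotient of $M_\vartheta$ at a pair of length $\rho$ is $-q(\rho/\vartheta)$. Take pairs of lengths $\rho_l$ at mutual distances at least $\vartheta$, with normalized differences $v_l$. Their Gram matrix is bounded by Lemma 3, so
$$\sum_l\{q(\rho_l/\vartheta)+\mu\}^2\le\sum_l\|(M_\vartheta-\mu I)v_l\|^2\lesssim J. \tag{A.1}$$

Apply Lemma 4 with $R=1$ and $\epsilon$ small. In case (i), at least $k/2$ eigenvalues of $M_\vartheta$ are at most $-\nu$. In case (ii), (A.1) applies to $\gtrsim k$ pairs with $q\gtrsim1$. Either way, $k\lesssim J+n\mu^2$.

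Next go through $\mathcal I$ in increasing order of $r_i$. Keep the pair formed by $s_i$ and its nearest neighbour if it is at distance at least $\vartheta$ from all pairs kept so far. Charge each rejected index $j$ to a kept index $i$ that caused the rejection. Then $r_i\le r_j$ and $|s_i-s_j|\le3r_j$.

By volume, for each $l\ge0$ only $O(1)$ indices with $2^lr_i\le r_j<2^{l+1}r_i$ are charged to $i$. By (F2), the kept indices therefore carry a fixed fraction of $\sum_{\mathcal I}\psi(r_i/\vartheta)^2$. Since $q\asymp\psi$, (A.1) bounds their contribution by $C(J+n\mu^2)$.

*Step 3: $n\mu^2$ can be absorbed.* The first $j_0$ sites are $\vartheta_*$-separated. Given $R'\ge1$, (F3) yields $c_{R'}n$ sites that are $R'\vartheta_*$-separated. Pair them arbitrarily. By (A.1) and (F2),
$$n\mu^2\le C_{R'}J+\epsilon_{R'}\,n\,\psi(\vartheta_*/\vartheta)^2,$$
where $\epsilon_{R'}\to0$ as $R'\to\infty$. Since $\vartheta_*\ge r_{\rm med}$, we have $n\psi(\vartheta_*/\vartheta)^2\lesssim E$. The constant in Step 2 does not depend on $R'$, so taking $R'$ large gives $E\lesssim J$. ∎

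The proof of Theorem 2 needs two more lemmas.

**Lemma 5 (Comparison of Correlations).** *If $\vartheta_1\le\vartheta_2$, then $\Sigma_{\vartheta_2}\lesssim\Sigma_{\vartheta_1}$ on a subspace of $\mathbb R^n$ of codimension at most $n/8$.*

*Proof.* It suffices to show that $\operatorname{tr}(\Sigma_{\vartheta_1}^{-1}\Sigma_{\vartheta_2})\lesssim n$. Take $\vartheta_1=1$. On $|\omega|\ge1$, the normalized spectral density at $\vartheta_2$ is at most $2^a$ times that at $\vartheta_1$. This region contributes at most $2^an$ to the trace.

Let $\chi$ be a cutoff that equals one at the sites, vanishes at distance greater than 3 from them, and has derivatives bounded independently of the design. For $|\omega|\le1$, (F4) with $u=\chi e^{{\rm i}\omega^\top x}$ gives $|\hat v(\omega)|^2\lesssim nQ_1(v)$. The form $v\mapsto|\hat v(\omega)|^2$ has rank at most two, so its trace relative to $Q_1$ is $\lesssim n$. Integrate this against the spectral density at $\vartheta_2$, which has total mass one. ∎

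**Lemma 6 (Separation).** *Let $\vartheta_1<\vartheta_2$ and $\vartheta_2\ge r_{\rm med}$, and put $\Delta=\tau(\vartheta_2)-\tau(\vartheta_1)$. The Hellinger affinity of $P_{\vartheta_1}$ and $P_{\vartheta_2}$ satisfies $A\le C\exp(-c\Delta^{2/3})$.*

*Proof.* Let $e^{y_1}\ge\cdots\ge e^{y_m}\ge1$ be the eigenvalues of $Q_{\vartheta_2}$ relative to $Q_{\vartheta_1}$ on $V$. Put
$$h(y)=\log\cosh(y/2)\asymp\min(y^2,|y|),\qquad D=\min_\mu\sum_jh(y_j-\mu),\qquad\delta=\log(\vartheta_2/\vartheta_1).$$
We show that $A\le2e^{-D/4}$ and $\Delta\lesssim(1+D)^{3/2}$.

*Step 1: the affinity.* Let $\xi$ be uniform on the sphere, and put $B=\sum e^{-y_j}\xi_j^2$. By (2.2) and linear invariance, $A=e^{-\sum y_j/4}\,\mathbb EB^{-m/4}$. Since (2.2) is a density, $\mathbb E(\sum u_j\xi_j^2)^{-m/2}=\prod u_j^{-1/2}$ for positive $u_j$. Take
$$u_j=\tfrac12(e^{-\mu/2}+e^{\mu/2-y_j})=e^{-y_j/2+h(y_j-\mu)}.$$
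Then $\sum u_j\xi_j^2=B^{1/2}e^{h(\mu+\log B)}$. Integrating over $\mu\in\mathbb R$ gives
$$A=\frac{\int e^{-\frac12\sum h(y_j-\mu)}d\mu}{\int e^{-mh(\mu)/2}d\mu}\le e^{-D/4}\frac{\int e^{-mh(\mu)/4}d\mu}{\int e^{-mh(\mu)/2}d\mu}\le2e^{-D/4}.$$
The first inequality uses Hölder's inequality with $m$ factors. The second uses $h(2\mu)\ge2h(\mu)$.

*Step 2: small $\delta$.* The weight in (3.1) at $\vartheta_1$, divided by that at $\vartheta_2$, is $\{1+(e^{2\delta}-1)g_{\vartheta_2}\}^{-a}$. For small $\delta$, min–max gives $y_j=2a\delta\lambda_j(\vartheta_2)\{1+O(\delta)\}$. By (3.3), (3.5) and (4.2), there is $\delta_0\in(0,1]$ such that $D\gtrsim\delta^2T(\vartheta_2)$ for $\delta\le\delta_0$.

The function $T$ is non-increasing and $T(\vartheta_1)\le e^{4\delta}T(\vartheta_2)$. Hence $\Delta\lesssim D^{1/2}$ in this case. From now on, $\delta>\delta_0$.

*Step 3: $D\gtrsim T(\vartheta_1)$.* The reciprocal ratio of weights is $\{1-(1-e^{-2\delta})g_{\vartheta_1}\}^{-a}\ge1+cg_{\vartheta_1}$. So $y_j\gtrsim\lambda_j(\vartheta_1)\gtrsim x_j(\vartheta_1)$.

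Let $F$ be the subspace of Lemma 2 for the whole design, covered by $j_1$ balls of radius $\ell_{j_1}$. Then $\dim F\ge3m/4$, so $y_j\lesssim(\ell_{j_1}/\vartheta_1)^2$ for $j>m/2$. Choose $R$ in (F7) afresh so that, for such $j$, $y_{j_0}\ge2y_j$ whenever $\vartheta_1\ge\vartheta_*:=\ell_{j_0}$. In that case (F5) gives
$$D\gtrsim\sum_{j\le j_0}\lambda_j(\vartheta_1)^2\gtrsim T(\vartheta_1).$$

Suppose now that $\vartheta_1<\vartheta_*$. We show that $D\gtrsim n$. By min–max and (F5), it suffices to find two subspaces of $V$, each of dimension $\gtrsim n$, on which the ratios of the two covariance forms are separated by a factor $1+c$. Let $R_1$ be a large constant.

First let $\vartheta_2\ge R_1\vartheta_*$. On $F$ we have $Q_{\vartheta_2}\lesssim Q_{\vartheta_*}$. Intersect $F$ with the subspace of Lemma 5 for $(\vartheta_1,\vartheta_*)$. On the intersection,
$$Q_{\vartheta_2}/Q_{\vartheta_1}\le C(\vartheta_*/\vartheta_1)^{2\nu}.$$
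By (F3) there are $c_{R_1}n$ sites that are $R_1\vartheta_*$-separated. On their contrasts, Lemma 1 gives $Q_{\vartheta_2}/Q_{\vartheta_1}\ge c(R_1\vartheta_*/\vartheta_1)^{2\nu}$. Fix $R_1$ so that $cR_1^{2\nu}\ge2C$.

Next let $\vartheta_2<R_1\vartheta_*$. For any $R_2\ge1$, (F3) gives $c_{R_2}n$ sites that are $R_2\vartheta_2$-separated. On their contrasts, Lemma 3 gives
$$\Sigma_{\vartheta_2}/\Sigma_{\vartheta_1}\ge1-Ce^{-R_2/4}. \tag{A.2}$$
For the second subspace, apply Lemma 4 at $\vartheta_2$ with $R=R_2$. Here $k\ge n/2$, because $\vartheta_2\ge r_{\rm med}$.

- In case (ii), each pair has length $\rho\le\vartheta_2$. Since $q>0$ everywhere and $q\gtrsim1$ on $(0,e]$, we have $\gamma(\rho/\vartheta_2)/\gamma(\rho/\vartheta_1)\le e^{-c\delta_0}$. For large $R_2$, Lemma 3 gives $\Sigma_{\vartheta_2}/\Sigma_{\vartheta_1}\le(1+Ce^{-R_2/4})e^{-c\delta_0}$ on the span of the pair differences.

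- In case (i), take $H$ large, and then $\epsilon$ so small that $2a\bar g_\vartheta-2\nu\le-\nu$ on the subspace for $\vartheta\ge\vartheta_2/H$. If $\vartheta_1\ge\vartheta_2/H$, then (3.2) gives $\Sigma_{\vartheta_2}/\Sigma_{\vartheta_1}\le e^{-\nu\delta_0}$ there. Otherwise, intersect with the subspace of Lemma 5 for $(\vartheta_1,\vartheta_2/H)$. This leaves dimension at least $n/8$, on which the ratio is at most $CH^{-\nu}\le1/2$.

For $R_2$ large, each of these bounds is separated from (A.2) by a fixed factor.

*Step 4: long intervals.* Put $r_{\min}=\min r_i$ and $\vartheta'=\max(\vartheta_1,\ell_1)$. Let $I_1$ be the logarithmic length of $[\vartheta_1,\vartheta_2]\cap[r_{\min},\ell_1]$. Let $I_2=\int_{\vartheta'}^{\vartheta_2}b(\vartheta)\,d\vartheta/\vartheta$ if $\vartheta_2>\vartheta'$, and $I_2=0$ otherwise. We claim that
$$I_1+I_2\lesssim1+y_1-y_m\lesssim1+D. \tag{A.3}$$
The second inequality follows from (F5).

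For the first, let $q_0=x\gamma_0'/\gamma_0$. This function is non-increasing, is at least $\min(2\nu,1)$ on $(0,1)$, and vanishes on $(1,\infty)$. Comparing the closest pair with the pair $(s_1,s_2)$ gives
$$y_1-y_m\ge\int_{\vartheta_1}^{\vartheta_2}\{q_0(r_{\min}/\vartheta)-q_0(\ell_1/\vartheta)\}\frac{d\vartheta}\vartheta-C\ge cI_1-C.$$

If $\nu<1$, then $I_2\lesssim1$. If $\nu\ge1$, then $2\nu-q_0(\ell_1/\vartheta)\asymp b(\vartheta)$ for $\vartheta>\ell_1$. When $I_2>0$, the pair $(s_1,s_2)$ therefore gives
$$y_1\ge2\nu\log(\vartheta'/\vartheta_1)+cI_2-C.$$
Apply Lemma 2 with one ball of radius $\ell_1$, and Lemma 5 with $(\vartheta_1,\vartheta')$. A non-zero vector in both subspaces shows that $y_m\le2\nu\log(\vartheta'/\vartheta_1)+C$. This proves (A.3).

*Step 5: the length.* By Theorem 1, $\Delta\lesssim\int_{\vartheta_1}^{\vartheta_2}\min(T,E)^{1/2}d\vartheta/\vartheta$. Split the integral into three parts.

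- The part below $r_{\min}$ is $\lesssim\sqrt n$ by (F2). It is non-empty only if $T(\vartheta_1)\ge m$.
- The part in $[r_{\min},\ell_1]$ is at most $T(\vartheta_1)^{1/2}I_1$.
- Above $\vartheta'$, we have $T(\vartheta)^{1/2}\le b(\vartheta)+(\vartheta'/\vartheta)^2T(\vartheta_1)^{1/2}$.

Thus $\Delta\lesssim T(\vartheta_1)^{1/2}(1+I_1)+I_2$. By Steps 3 and 4, this is $\lesssim(1+D)^{3/2}$. ∎

**Proof of Theorem 2.** Use $\tau$ as the parameter, normalized so that $\tau(\vartheta_0)=0$ and $w(\vartheta_0)=1$. Let $\Lambda(\tau)$ be the likelihood (2.2) divided by its value at $\vartheta_0$. Then $\mathbb E\Lambda(\tau)=1$. By Lemma 6,
$$A(\tau):=\mathbb E\Lambda(\tau)^{1/2}\lesssim e^{-c|\tau|^{2/3}}.$$

*Step 1: the tails.* We use a device of Ibragimov and Has'minskii (1981). Put $M^\circ=(M_\vartheta-m^{-1}\operatorname{tr}M_\vartheta\cdot I)/J^{1/2}$, which has trace zero and Frobenius norm one. Under its own parameter value, the score $S=\partial_\tau\log\Lambda$ has the law of $m\,\zeta^\top M^\circ\zeta/(2|\zeta|^2)$, with $\zeta$ standard normal. This is the conditional expectation of $\zeta^\top M^\circ\zeta/2$ given $\zeta/|\zeta|$.

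Hence $\mathbb E(\Lambda S^4)\lesssim1$, and Hölder's inequality gives $\mathbb E(\Lambda^{1/2}|S|)\lesssim A^{1/2}$. On an interval of length at most one, bound $\sup\Lambda^{1/2}$ by its value at one point plus $\frac12\int\Lambda^{1/2}|S|$. This gives $\mathbb E\sup\Lambda^{1/2}\lesssim\sup A^{1/2}$. Summing over such intervals,
$$\mathbb EZ_R^{1/2}\lesssim e^{-cR^{2/3}},\qquad Z_R:=\int_{|\tau|>R}\Lambda w\,d\tau. \tag{A.4}$$
Taking $R=0$ shows that the posterior is almost surely proper.

*Step 2: mass near the truth.* The range of $\tau$ contains an interval $[-c,0]$, because $r_{\rm med}\le\ell_1$ and so $J\gtrsim1$ on $[r_{\rm med}/e,r_{\rm med}]$. It also contains $[0,c]$ under the condition stated for $U^+$. Indeed, $\tau$ is unbounded above if $\nu\ge1$, and in all cases $J\gtrsim1$ on $[2\ell_1,4\ell_1]$.

Let $N\ge1$, and let $\mathcal N$ be $[-c/N,0]$ or $[0,c/N]$, with $c\le1/4$. We claim that
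$$P\Big(\int_{\mathcal N}\Lambda w\,d\tau\le c'/N\Big)\lesssim e^{-N}. \tag{A.5}$$

Scale the matrices $\Omega_\vartheta$ to have determinant one. By (2.1), $\tau$ is then arc length in the metric $\|\Omega^{-1/2}d\Omega\,\Omega^{-1/2}\|_F$. The distance between two matrices in this metric is the Euclidean norm of their relative log-eigenvalues (Bhatia, 2007, Theorem 6.1.6). So the relative log-eigenvalues $u_j$ between the parameters $0$ and $\tau$ satisfy
$$\sum_ju_j^2\le\tau^2. \tag{A.6}$$

Now $\Lambda$ is a conditional expectation of the likelihood ratio of the two corresponding Gaussian laws. For $N|\tau|\le1/4$, Jensen's inequality gives
$$\mathbb E\Lambda(\tau)^{-N}\le\prod_je^{Nu_j/2}\{1+N(1-e^{-u_j})\}^{-1/2}\le e^{CN^2\tau^2}\lesssim1.$$
By convexity, the same bound holds with $\Lambda(\tau)$ replaced by its average over $\mathcal N$. Markov's inequality shows that this average is below $1/e$ with probability $\lesssim e^{-N}$. Since $w\gtrsim1$ on $\mathcal N$, (A.5) follows.

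*Step 3: conclusion.* For (a), take $N=\log(e/\alpha)$ and $R=CN^{3/2}$, with $C$ large. By (A.4) and (A.5), outside an event of probability $O(\alpha)$ we have $Z_R\le1$ and $\int_{\mathcal N}\Lambda w>c'/N$. If the posterior probability on the side of $\mathcal N$ is also at most $\alpha$, then
$$1+\int_{|\tau|\le R}\Lambda w\,d\tau\ge\frac{c'}{N\alpha}.$$
The left side has mean $\lesssim R^{1+k}$. So this event has probability $\lesssim\alpha NR^{1+k}\asymp\alpha N^{(5+3k)/2}$.

For (b), take $N=R^{2/3}$ and $\mathcal N=[-c/N,0]$. Outside the event in (A.5), the posterior mass of $\{|\tau|>R\}$ is at most $(CNZ_R)^{1/2}$. Now apply (A.4). ∎

**Proof of Theorem 3.** Here constants may depend on the design. Take $\ell_1=1$ and put $t=\log\vartheta$.

*Step 1: the limiting model.* Let $V_k$ be the space of vectors that annihilate all polynomials of degree below $k$, so that $V_1=V$. For integers $1\le k\le\nu$, choose a complement $W_k$ of $V_{k+1}$ in $V_k$. Put $W_\infty=V_{\lfloor\nu\rfloor+1}$. Both $W_1$ and $W_\infty$ are non-zero.

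For non-zero $v\in W_k$, the Taylor series of $\hat v$ starts with a non-zero homogeneous polynomial $p_v$ of degree $k$, and $|\hat v(\omega)|\lesssim|\omega|^k$. There are three kinds of block.

- If $v\in W_k$ and $v'\in W_{k'}$ with $k,k'<\nu$, rescaling $\omega$ and dominated convergence give
$$\vartheta^{k+k'-2\nu}Q_\vartheta(v,v')\to C_0\int p_v\overline{p_{v'}}\,(1+|\omega|^2)^{-a}.$$
This limit is positive definite on the sum of these blocks, since homogeneous polynomials of different degrees are independent.

- If $\nu$ is an integer and $v\in W_\nu$, then $Q_\vartheta(v)/t\to C_0\int_{|\omega|=1}|p_v|^2$.

- If $v\in W_\infty$, then $Q_\vartheta(v)\to C_0\int|\hat v|^2|\omega|^{-2a}<\infty$.

The normalized integrands concentrate on $|\omega|\asymp1/\vartheta$, on $1/\vartheta\ll|\omega|\ll1$ and on $|\omega|\asymp1$, respectively. By Cauchy–Schwarz, normalized cross terms between different kinds tend to zero.

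In a basis adapted to the blocks, we thus have $Q_\vartheta=D_t\Gamma_tD_t$, where $\Gamma_t$ tends to a positive definite $\Gamma$. The diagonal matrix $D_t$ has entries $e^{(\nu-k)t}$, $t^{1/2}$ and $1$ on the three kinds of block. The same argument applies with the factor $g_\vartheta$ inserted. So $J$ has a finite limit, which is positive by Theorem 1.

Moreover, $D_{t+u}D_t^{-1}\to G_u$, where $G_u$ has entries $e^{(\nu-k)u}$, $1$ and $1$. Put $t_0=\log\vartheta_0$ and multiply the contrasts by $D_{t_0}^{-1}$. The likelihood ratio process in $u=t-t_0$ then converges in law, uniformly on compact sets, to that of the direction of $x\sim N(0,G_u\Gamma G_u)$.

The limit is a transformation model, so Fisher's (1934) conditional argument applies. Let $x_1$ and $x_\infty$ be the blocks of $x$ for $W_1$ and $W_\infty$, and put
$$Y=(\nu-1)^{-1}\log(|x_1|/|x_\infty|).$$
Then $G_u$ shifts $Y$ by $u$, and the direction of $G_{-Y}x$ is ancillary. Given that direction, $Y-u$ has a positive density $\varphi$ free of $u$, and the likelihood is proportional to $\varphi(Y-u)$. Under the prior $e^{-\kappa u}du$, the posterior probability of $u>0$ is
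$$U_\kappa=\int_{-\infty}^Ye^{\kappa y}\varphi(y)\,dy\Big/\int_{-\infty}^{\infty}e^{\kappa y}\varphi(y)\,dy,$$
read as zero if the denominator is infinite. When $u=0$, the variable $U_0$ is uniform. Also $U_\kappa$ is non-increasing in $\kappa$, and $U_\kappa<U_0$ for $\kappa>0$.

*Step 2: parts (a) and (b).* Let $f$ be the prior density of $t$. Then $f(t_0+u)/f(t_0)\to e^{-\kappa u}$ locally uniformly, with $\kappa=0$ for the priors in (a). For those priors, (A.4) and the convergence of $J$ show that the contribution of $|u|>R$ tends to zero in probability, as $t_0\to\infty$ and then $R\to\infty$. So $U^+$ converges in law to $U_0$.

In (b), the ratio $f(t_0+u)/f(t_0)$ is bounded for $u\ge0$ and large $t_0$. Hence (A.4) for $\pi^{\rm R}$ controls the region $u>R$. Discarding the region $u<-R$ can only increase $U^+$. Therefore
$$\limsup P(U^+>\alpha)\le H_\kappa(\alpha):=P(U_\kappa\ge\alpha).$$
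Given the ancillary statistic, $U_\kappa$ reaches $\alpha$ at a strictly larger value of $Y$ than $U_0$ does, if at all. Since $\varphi>0$, we get $H_\kappa(\alpha)<1-\alpha$.

Under the extra conditions in (b), there are two blocks, of dimensions $d$ and $m-d$, and we may choose the basis so that $\Gamma=I$. Put $X=|x_1|^2/|x_\infty|^2$. Then $X/(1+X)$ has the first beta law in the statement. The posterior of $X'=Xe^{-2(\nu-1)u}$ has density proportional to
$$X'^{\,d/2+\kappa'-1}(1+X')^{-m/2},$$
and $u>0$ means $X'<X$. This gives the stated formula.

*Step 3: part (c).* For non-integer $\nu$ we have $D_t=G_t$. By continuity, $Q_\vartheta\asymp G_t^2$ for $t\ge0$, and $\Sigma_\vartheta\asymp I$ for $t\le0$. Let $L^\circ(t)$ be the density of the direction of $N(0,G_t^2)$, and put $t^+=\max(t,0)$. Then $L^{\rm I}(\vartheta)\asymp L^\circ(t^+)$, uniformly in $t$ and in the data.

For $\pi^{\rm R}$ and $\pi^{\rm G}$, the density $f$ is comparable to one on $t\ge0$ and integrable on $t<0$. Also $L^\circ(0)\asymp\int_{-1}^0L^\circ$. Hence
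$$U^+\gtrsim\int_{t_0^+}^\infty L^\circ\Big/\int_{-\infty}^\infty L^\circ.$$
By the conditional argument of Step 1, the right side is uniform under the density $L^\circ(t_0^+)$. That density is comparable to the true one, so $P_{\vartheta_0}(U^+\le\alpha)\lesssim\alpha$.

Finally, let $\Pi$ be any proper prior, and consider the set of directions with $|\xi_\infty|\ge1/2$. On this set $L^{\rm I}\asymp|G_{t^+}|^{-1}$, which is non-increasing in $t$. For $t_0\ge0$, the set has probability $\gtrsim|G_{t_0}|^{-1}$, and on it
$$U^+\le C_\Pi\,|G_{t_0}|^{-1}\,\Pi(t>t_0).$$
Since $\Pi(t>t_0)\to0$, the supremum in (c) is infinite. ∎
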